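# EXTRAPOLATED INERTIAL DYNAMIC SUBGRADIENT ALGORITHM FOR STRONGLY MONOTONE EQUILIBRIUM PROBLEMS: ROOT-EXPONENTIAL CONVERGENCE FOR NONEXPANSIVE SEMIALGEBRAIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone equilibrium problem with Lipschitz diagonal subdifferential over the common fixed points of finitely many mappings in a real Hilbert space. We add an extrapolation step to the inertial dynamic subgradient algorithm of Khonchaliew, Nimana and Petrot. The new algorithm stores a fixed number of vectors and converges strongly under their assumptions. If, in addition, the mappings are nonexpansive and the regularization path has a convergent Puiseux expansion, its error after $k$ rounds of evaluations is $O(e^{-c\sqrt k})$ in exact arithmetic. Such an expansion exists for all semialgebraic data with nonexpansive mappings in $\mathbb R^d$, without any constraint qualification, and for two classes of infinite-dimensional problems. Even for polynomial paths, no deterministic method has a dimension-free error bound better than $e^{-O(\sqrt k\log k)}$.

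**Keywords.** Equilibrium problems, Fixed point problems, Subgradient method, Extrapolation, Semialgebraic mapping, Oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\times H\to\mathbb R$ be a bifunction, and let $T_1,\dots,T_M:H\to H$ have fixed point sets $F(T_j)$. We study the following equilibrium problem in the sense of Blum and Oettli [2]:

$$\text{Find } q\in C:=\bigcap_{j=1}^M F(T_j)\quad\text{such that}\quad f(q,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

Projections onto $C$ are usually unavailable. Methods for (1.1) therefore alternate evaluations of the $T_j$ with subgradient steps of vanishing length. Examples are the hybrid steepest descent method of Yamada and Ogura [22] and the methods of [11, 20]. In 2025, Khonchaliew, Nimana and Petrot [12] introduced Algorithm 1, whose weights $\sigma_j$ depend on the current point. They proved strong convergence for strongly monotone $f$ and quasi-nonexpansive $T_j$ under conditions (A1)–(A5) of Section 3, where the constants $\delta$ and $L$ are also defined.

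**Algorithm 1** Inertial Dynamic Subgradient Algorithm (IDSA)

**Initialization.** Fix $x_0,x_1\in H$, $\tau\in[0,1)$ and $\mu\in(0,2\delta/L^2)$. Let $0<\inf\alpha_k\le\sup\alpha_k<1$, $\beta_k\in(0,1)$, $\beta_k\to0$, $\sum\beta_k=\infty$ and $0\le\varepsilon_k=o(\beta_k)$. For $k\ge1$, perform the following steps.

**Step 1.** Take $\theta_k\in[0,\tau]$ with $\theta_k\|x_k-x_{k-1}\|\le\varepsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Set $y_k=(1-\alpha_k)w_k+\alpha_k\sum_j\sigma_j(w_k)T_jw_k$.

**Step 3.** Set $x_{k+1}=y_k-\mu\beta_kz_k$, where $z_k\in\partial_2f(y_k,y_k)$.

The theorem of [12] gives no rate, and the IDSA can be very slow. Unless the subgradient vanishes at the solution, its errors are not summable. For each $a>0$, there is a semialgebraic problem on the real line on which they are not $O(k^{-a})$; see Proposition 4.1.

The general rates that we know for related methods are also powers of $k$. Sabach and Shtern [21] obtained an $O(1/k)$ residual bound for viscosity iterations. Borwein, Li and Tam [4] obtained sublinear rates for common fixed point problems under Hölder regularity, which covers semialgebraic data. Recent polynomial rates for hierarchical variational inequalities appear in [5, 9, 23]. Cutting-plane methods can solve monotone problems in $\mathbb R^d$ at a linear rate [16], but they store at least of the order of $d^2$ numbers, and their rate deteriorates with $d$. Our concern is with methods and bounds that do not involve the dimension.

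In this paper, we pass from polynomial to root-exponential rates. We propose an extrapolated version of the IDSA and prove the following.

1. It converges strongly under (A1)–(A5). If the mean of the $T_j$ is nonexpansive and the regularization path has a convergent Puiseux expansion, it reaches accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ rounds of evaluations. It uses no information about the expansion (Theorem 3.7).
2. For nonexpansive $T_j$, the expansion exists for all semialgebraic data in $\mathbb R^d$, however degenerate the intersection $C$ is. It also exists for two classes of problems in general Hilbert spaces (Theorem 3.8).
3. On a class of problems with polynomial paths, where extrapolation has a uniform $O(\log^2(1/\epsilon))$ bound, no deterministic method improves that bound by more than a factor of order $(\log\log(1/\epsilon))^2$ (Theorem 4.2).

Several ingredients are classical. The path is that of Browder [6] and Moudafi [15]. Extrapolation along penalty paths goes back to Fiacco and McCormick [10], and Bach [1] studied Richardson extrapolation for first-order methods. Fractional power series are used in homotopy methods [14], and definability of fixed point curves is used in [3]. Our extrapolation weights come from the optimal recovery of bounded analytic functions [18]. The lower bound uses a resisting oracle [17] and a shift operator, as in [19], together with a thresholding and determinant argument. To our knowledge, both the rate for (1.1) and the lower bound are new.

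Section 2 collects definitions and two facts from real analytic geometry. Section 3 contains the algorithm and its analysis. Section 4 compares it with the IDSA and with arbitrary deterministic methods, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The subdifferential of $f(x,\cdot)$ at $x$ is denoted by $\partial_2f(x,x)$.

**Definition 2.1.** A bifunction $f$ is *$\delta$-strongly monotone*, where $\delta>0$, if $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for all $x,y\in H$.

**Definition 2.2.** A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-y\|\le\|x-y\|$ for all $x\in H$ and $y\in F(T)$. The last inequality is equivalent to

$$2\langle x-Tx,x-y\rangle\ge\|x-Tx\|^2. \tag{2.1}$$

The mapping $I-T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in F(T)$.

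If $T$ is nonexpansive, then $I-T$ is monotone and, by Browder's principle, demiclosed at zero.

**Definition 2.3.** Functions $\sigma_1,\dots,\sigma_M:H\to[0,1]$ with sum $1$ are *$\lambda$-regular weights*, where $\lambda>0$, if
$$\max_j\sigma_j(x)\|T_jx-x\|^2\ge\lambda\max_j\|T_jx-x\|^2,\quad\forall x\in H.$$

The *globally subanalytic* sets [7, 8] include the semialgebraic sets and the graphs of real analytic mappings restricted to compact balls. They are closed under products, finite unions, complements and projections. A mapping is globally subanalytic if its graph is.

**Definition 2.4.** A mapping $\mathbb R^d\to\mathbb R^d$ is *tame* if its restriction to every closed ball is globally subanalytic.

In particular, semialgebraic mappings and real analytic mappings are tame.

**Lemma 2.5** (Puiseux lemma [7, 8]). *If $g:(0,1)\to\mathbb R^d$ is bounded and globally subanalytic, then there are $N\in\mathbb N$ and a mapping $\varphi$, real analytic near $0$, such that $g(t^N)=\varphi(t)$ for all small $t>0$.*

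**Lemma 2.6** (Curve selection [13]). *Let $Z\subset\mathbb R^d$ be described near $z\in\overline Z$ by finitely many real analytic equations and inequalities. Then there is a real analytic curve $\zeta$, defined near $0$, with $\zeta(0)=z$ and $\zeta(t)\in Z$ for all small $t>0$.*

## 3. Main Results

The following are the conditions of [12].

- **(A1)** $f$ is $\delta$-strongly monotone and vanishes on the diagonal.
- **(A2)** Every $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- **(A3)** $\|u-v\|\le L\|x-y\|$ whenever $u\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$. In particular, these subgradients are bounded on bounded sets.
- **(A4)** $C\ne\emptyset$, every $T_j$ is quasi-nonexpansive, and every $I-T_j$ is demiclosed at zero.
- **(A5)** The weights $\sigma_j$ are $\lambda$-regular.

**Remark 3.1.** By (A2) and (A3), $\partial_2f(x,x)$ is a singleton $\{Ax\}$, and $A$ is $L$-Lipschitz. Adding $\langle Ax,y-x\rangle\le f(x,y)$ and $\langle Ay,x-y\rangle\le f(y,x)$ gives $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$. Hence $I-\mu A$ has Lipschitz constant $1-\rho$, where
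$$\rho=1-\sqrt{1-\mu(2\delta-\mu L^2)}\in(0,1].$$
By the optimality condition for $f(q,\cdot)$ on $C$, the solution of (1.1) is the unique $q\in C$ with $\langle Aq,y-q\rangle\ge0$ for all $y\in C$.

**Theorem 3.2** ([12, Theorem 3.4]). *Under (A1)–(A5), the IDSA iterates $x_k$ converge strongly to $q$.*

Put
$$T=\frac1M\sum_{j=1}^MT_j,\qquad G_s=\frac{\mu T+s(I-\mu A)}{\mu+s}\quad(s>0).$$
Averaging (2.1) over $j$, with $y=q$, shows that $F(T)=C$. The rate requires two further conditions. The first holds whenever all the $T_j$ are nonexpansive.

- **(A6)** $T$ is nonexpansive.

Under (A6), $G_s$ is a contraction with constant $1-\rho s/(\mu+s)$. Its fixed point $p(s)$ is the unique solution of

$$p-Tp+sAp=0. \tag{3.1}$$

We call $s\mapsto p(s)$ the *regularization path*.

- **(A7)** There are $N\in\mathbb N$, $h>0$, $B\ge0$ and $a_0,a_1,\ldots\in H$ such that $\sum_{i\ge1}\|a_i\|\le B$ and
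$$p(s)=\sum_{i\ge0}a_i(s/h)^{i/N},\qquad0<s\le h.$$

If (A7) holds with $(N,h,B)$, then it holds with $(N',h',B)$ for every multiple $N'$ of $N$ and every $h'\in(0,h]$.

We next define the extrapolation step. Given $m,N\in\mathbb N$ and $h>0$, put, for $l=1,\dots,m$,

$$t_l=1-\frac{m+l}{4mN},\qquad s_l=ht_l^N,\qquad c_l=(1-t_l^2)\prod_{i\ne l}\frac{t_i(1-t_it_l)}{t_i-t_l}.$$

Let $J=\lceil4m(1+2\mu/h)/\rho\rceil$, write $G_s^J$ for the $J$-fold composition of $G_s$, and set

$$E(m,N,h)=x_1+\sum_{l=1}^mc_l\big(G_{s_l}^Jx_1-x_1\big). \tag{3.2}$$

**Algorithm 2** Extrapolated Inertial Dynamic Subgradient Algorithm (EIDSA)

**Initialization.** Choose the data of Algorithm 1. Set $u_0=x_1$, $N_1=1$ and $n=1$.

**Step 1.** Continue the IDSA until $x_{2^n}$ has been computed.

**Step 2.** Compute $\xi_n=E(2^n,N_n,1/N_n)$ and $\xi_n'=E(2^{n+1},N_n,1/N_n)$.

**Step 3.** If

$$\|\xi_n-\xi_n'\|\le\exp\Big(-\frac{2^n}{8N_n}\Big)\quad\text{and}\quad\|\xi_n-x_{2^n}\|\le\frac1n, \tag{3.3}$$

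output $u_n=\xi_n$ and set $N_{n+1}=N_n$. Otherwise, output $u_n=x_{2^n}$ and set $N_{n+1}=N_n+1$.

**Step 4.** Increase $n$ by one and go to Step 1.

**Remark 3.3.** A *round* consists of one evaluation of $A$ and one of each $T_j$. An IDSA iteration takes one round, and (3.2) takes

$$mJ\le5m^2(1+2\mu/h)/\rho \tag{3.4}$$

rounds. The sum (3.2) can be accumulated term by term, so the number of stored vectors depends neither on $n$ nor on $\dim H$. The algorithm is well defined without (A6) and (A7).

We need three lemmas. The first records standard properties of the path.

**Lemma 3.4.** *Assume (A1)–(A4) and (A6). Then, for all $s>0$ and $y\in H$,*

$$\langle Ap(s),p(s)-y\rangle\le s^{-1}\|y-Ty\|\,\|y-p(s)\|. \tag{3.5}$$

*Moreover, $\|p(s)-q\|\le\|Aq\|/\delta$, and $p(s)\to q$ as $s\downarrow0$. In particular, $a_0=q$ in (A7).*

*Proof.* Monotonicity of $I-T$ and (3.1) give $\langle y-Ty+sAp(s),y-p(s)\rangle\ge0$, which implies (3.5). Taking $y=q$ and using strong monotonicity, we get
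$$\delta\|p(s)-q\|^2\le\langle Aq,q-p(s)\rangle.$$
This proves the bound. By (3.1), $p(s)-Tp(s)\to0$ as $s\downarrow0$, so all weak cluster points of $p(s)$ lie in $F(T)=C$. By Remark 3.1, the upper limit of the right-hand side is at most $0$. □

**Lemma 3.5.** *Assume (A1)–(A4), (A6), and (A7) with parameters $(N,h,B)$. Then, for every $m\in\mathbb N$,*

$$\|E(m,N,h)-q\|\le2\big(\|x_1-q\|+B\big)e^{-m/(4N)}. \tag{3.6}$$

*Proof.* Put $R=\|x_1-q\|+B$. Note that $1-\frac1{2N}\le t_l\le1-\frac1{4N}$.

We first estimate the error of extrapolation from exact values. The Blaschke product
$$b(t)=\prod_{l=1}^m\frac{t_l-t}{1-t_lt}$$
has modulus one on the unit circle, and differentiation gives $c_l=-b(0)/(t_lb'(t_l))$. For every integer $i\ge0$, with the convention $0^0=1$, the residue theorem yields
$$\frac1{2\pi\sqrt{-1}}\oint_{|t|=1}\frac{b(0)\,t^i}{t\,b(t)}\,dt=0^i-\sum_{l=1}^mc_lt_l^i.$$
The left-hand side has modulus at most $b(0)=\prod_lt_l\le e^{-m/(4N)}$. Since $p(s_l)-x_1=(q-x_1)+\sum_{i\ge1}a_it_l^i$, it follows that

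$$\Big\|x_1+\sum_lc_l\big(p(s_l)-x_1\big)-q\Big\|\le Re^{-m/(4N)}. \tag{3.7}$$

We next estimate the effect of replacing $p(s_l)$ by $G_{s_l}^Jx_1$. We have $1-t_it_l\le1/N$ and $|t_i-t_l|=|i-l|/(4mN)$. Therefore

$$\sum_l|c_l|\le\sum_{l=1}^m\frac{(4m)^{m-1}}{(l-1)!\,(m-l)!}=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m. \tag{3.8}$$

Bernoulli's inequality gives $s_l\ge h/2$, so $G_{s_l}$ has Lipschitz constant at most $1-\rho/(1+2\mu/h)$. By the choice of $J$,
$$\|G_{s_l}^Jx_1-p(s_l)\|\le e^{-4m}\|x_1-p(s_l)\|\le Re^{-4m}.$$
The replacement thus adds at most $R(8/e^3)^m\le Re^{-m/4}$ to (3.7). This proves (3.6). □

By (3.4) and (3.6), if $N$ and $h$ are known, accuracy $\epsilon\le R$ is reached in

$$O\Big(\frac{N^2}{\rho}\Big(1+\frac\mu h\Big)\log^2\frac{2R}{\epsilon}\Big) \tag{3.9}$$

rounds, with an absolute implied constant. To remove the need for this knowledge, we use a crude rate for the IDSA.

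**Lemma 3.6.** *Assume (A1)–(A7), $\beta_k=1/(k+1)$ and $\varepsilon_k\le\beta_k^2$. Then $\|x_k-q\|^2=O(k^{-a})$ for some $a>0$.*

*Proof.* Below, $K$ denotes constants independent of $k$. Put
$$r_k=\max_j\|T_jw_k-w_k\|,\qquad\kappa=\lambda\inf_k\alpha_k(1-\alpha_k)>0.$$
The sequence $\{x_k\}$ is bounded by Theorem 3.2. By (2.1), convexity of $\|\cdot\|^2$ and (A5),

$$\|y_k-q\|^2\le\|w_k-q\|^2-\kappa r_k^2\le\|x_k-q\|^2+K\beta_k^2-\kappa r_k^2. \tag{3.10}$$

The mapping $I-\mu\beta_kA$ has Lipschitz constant $1-\rho\beta_k\in[\frac12,1)$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, with $v=-\mu\beta_kAq$, gives

$$\|x_{k+1}-q\|^2\le(1-\rho\beta_k)\|y_k-q\|^2+2\mu\beta_k\langle Aq,q-x_{k+1}\rangle. \tag{3.11}$$

Let $k$ be so large that $s=\beta_k^{1/4}\le h$. We have $\|w_k-Tw_k\|\le r_k$. Thus (3.5), (A3) and (A7) imply
$$\langle Aq,q-w_k\rangle\le\langle Ap(s),p(s)-w_k\rangle+K\|p(s)-q\|\le K\big(r_k/s+s^{1/N}\big).$$
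Since $\|x_{k+1}-w_k\|\le r_k+K\beta_k$, Young's inequality bounds the last term of (3.11) by
$$K\beta_k^{3/4}r_k+K\beta_k^{1+1/(4N)}\le\frac\kappa2r_k^2+K\beta_k^{1+1/(4N)}.$$
Together with (3.10), this gives
$$\|x_{k+1}-q\|^2\le\Big(1-\frac\rho{k+1}\Big)\|x_k-q\|^2+\frac K{(k+1)^{1+1/(4N)}}.$$
Take $a=\min\{\rho/2,1/(4N)\}$. Using $(k+1)^{-a}\ge k^{-a}(1-a/k)$, induction from a sufficiently large index gives $\|x_k-q\|^2\le K'k^{-a}$ for a sufficiently large $K'$. □

We can now prove the main theorem. The parameters in part (ii) include the step sizes and inertial tolerances used in the experiments of [12].

**Theorem 3.7.** *Suppose that (A1)–(A5) hold, and let $\{u_n\}$ be generated by the EIDSA.*

*(i) The sequence $\{u_n\}$ converges strongly to the solution $q$ of (1.1).*

*(ii) Suppose also that (A6) and (A7) hold, $\beta_k=1/(k+1)$ and $\varepsilon_k\le\beta_k^2$. Let $u_{n(k)}$ be the latest output available after $k$ rounds in total. Then there are $K,c>0$, depending on the problem and the run, such that*
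$$\|u_{n(k)}-q\|\le Ke^{-c\sqrt k},\qquad\forall k\in\mathbb N.$$

*Proof.* (i) In both branches of Step 3 we have $\|u_n-x_{2^n}\|\le1/n$. The claim follows from Theorem 3.2.

(ii) Let (A7) hold with $(N,h,B)$. Call an integer *valid* if it is a multiple of $N$ and is at least $1/h$. If $N_n$ is valid, then (A7) holds with $(N_n,1/N_n,B)$, and Lemma 3.5 gives
$$\max\{\|\xi_n-q\|,\|\xi_n'-q\|\}\le2R\exp\Big(-\frac{2^n}{4N_n}\Big),\qquad R=\|x_1-q\|+B.$$
We always have $N_n\le n$, so $2^n/N_n\ge2^n/n$. Also, $\|x_{2^n}-q\|=o(1/n)$ by Lemma 3.6. Hence there is $n_0$ such that (3.3) holds whenever $n\ge n_0$ and $N_n$ is valid.

The sequence $\{N_n\}$ increases by steps of at most one. It therefore never exceeds the first valid integer that is at least $N_{n_0}$. So it is eventually equal to some $N_*$, which need not itself be valid.

For all large $n$, it follows that (3.3) holds, $u_n=\xi_n$ and $\xi_n'=\xi_{n+1}=u_{n+1}$. By (i), the limit of these points is $q$. Consequently,

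$$\|u_n-q\|\le\sum_{i\ge n}\exp\Big(-\frac{2^i}{8N_*}\Big)\le K_1\exp\Big(-\frac{2^n}{8N_*}\Big) \tag{3.12}$$

for all large $n$ and some constant $K_1$.

Finally, (3.4) and $N_n\le N_*$ show that $u_{n+1}$ is available after at most $K_24^n$ rounds, for some constant $K_2$. Thus $k<K_24^{n(k)}$, that is, $2^{n(k)}>\sqrt{k/K_2}$. Substitute this into (3.12), and enlarge the constant to cover the finitely many remaining $k$. □

The next theorem shows that (A7) can be checked from the form of the data.

**Theorem 3.8.** *Suppose that (A1)–(A5) hold and that every $T_j$ is nonexpansive. Then (A6) and (A7) hold, so that Theorem 3.7(ii) applies, in each of the following cases.*

*(a) $H=\mathbb R^d$, and $A,T_1,\dots,T_M$ are tame. This includes the case where $f$ and the $T_j$ are semialgebraic.*

*(b) $A$ is real analytic and $T_j=S_jP+(I-P)$, where $P$ is the orthogonal projection onto a finite-dimensional subspace $H_0$ and every $S_j:H_0\to H_0$ is tame.*

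*(c) $A$ is real analytic and $T_j$ is the metric projection onto $\{g_j\le0\}$, where every $g_j:H\to\mathbb R$ is convex and real analytic, and some $\bar x$ satisfies $g_j(\bar x)<0$ for all $j$.*

*Proof.* Condition (A6) is immediate. For (A7), it suffices to find $N$ such that $p(t^N)$ agrees, for small $t>0$, with a mapping that is real analytic near $0$. Indeed, the Taylor series of such a mapping converges absolutely on a small interval.

(a) By Lemma 3.4, the path stays in a closed ball. Its graph over $(0,1)$ consists of the pairs $(s,p)$, with $p$ in this ball, that satisfy (3.1). This set is globally subanalytic, so Lemma 2.5 applies. If $f$ is semialgebraic, then so is
$$\operatorname{graph}A=\{(x,z):f(x,y)\ge\langle z,y-x\rangle\ \ \forall y\},$$
by the Tarski–Seidenberg theorem.

(b) For $u\in H_0$, the mapping $w\mapsto(I-P)A(u+w)$ is strongly monotone and Lipschitz on $H_0^\perp$. It has a unique zero $w(u)$, which is real analytic in $u$ by the analytic implicit function theorem. By (3.1), $p(s)=u(s)+w(u(s))$, where $u(s)$ is the unique solution in $H_0$ of
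$$u-\frac1M\sum_jS_ju+sPA(u+w(u))=0.$$
All mappings in this equation are tame, and $u(s)$ is bounded. As in (a), $u(t^N)$ extends analytically to $0$ for some $N$. The same then holds for $p(t^N)$.

(c) Put $x=p(s)$ and $v_j=T_jx$. By the Karush–Kuhn–Tucker conditions for the projections and by (3.1), there are $\nu_j=\nu_j(s)$ such that

$$v_j+Ms\nu_j\nabla g_j(v_j)=x\quad(1\le j\le M),\qquad Ax+\sum_j\nu_j\nabla g_j(v_j)=0, \tag{3.13}$$

$$\nu_j\ge0,\qquad g_j(v_j)\le0,\qquad\nu_jg_j(v_j)=0. \tag{3.14}$$

Conversely, (3.13) and (3.14) with $s>0$ imply $x=p(s)$. By (3.13), (3.14) and convexity,
$$\nu_j\langle\nabla g_j(v_j),x-\bar x\rangle\ge\nu_j\langle\nabla g_j(v_j),v_j-\bar x\rangle\ge\nu_j|g_j(\bar x)|.$$
Summing gives $\sum_j\nu_j|g_j(\bar x)|\le\langle Ax,\bar x-x\rangle$, so $\nu(s)$ is bounded. Choose a sequence of values $s\downarrow0$ along which $\nu(s)\to\nu^*$. Along it, $x$ and all the $v_j$ tend to $q$ by Lemma 3.4.

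Regard (3.13) as a system in $(x,v_1,\dots,v_M)$ with parameters $(s,\nu)$. At $(0,\nu^*)$ it has the solution $(q,\dots,q)$. Its derivative there is invertible, because eliminating the $v_j$ leaves the coercive operator $A'(q)+\sum_j\nu_j^*\nabla^2g_j(q)$. Hence it has a locally unique analytic solution $x(s,\nu)$, $v_j(s,\nu)$.

Let $Z\subset\mathbb R^{1+M}$ be the set of $(s,\nu)$ near $(0,\nu^*)$ for which $s>0$ and this solution satisfies (3.14). By local uniqueness, $(0,\nu^*)\in\overline Z$. Lemma 2.6 gives an analytic curve $(s(t),\tilde\nu(t))$ that starts at $(0,\nu^*)$ and lies in $Z$ for small $t>0$. After an analytic change of parameter, $s(t)=t^N$. Then $p(t^N)=x(t^N,\tilde\nu(t))$, as required. □

**Remark 3.9.** Case (a) covers projections onto polyhedra, balls, second-order cones and the positive semidefinite cone. In particular, it covers the test problems of [12]. Cases (a) and (b) require no Slater point, no linear error bound and no Lagrange multipliers.

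The constant $c$ in Theorem 3.7 may be small, since $N$ may be large and $h$ small. The analysis assumes exact arithmetic. By (3.8), errors in the vectors $G_{s_l}^Jx_1$ are amplified by at most $(8e)^m$, so computing these vectors to accuracy $e^{-4m}$ preserves the order of (3.6).

## 4. Comparison and Optimality

We first show that no choice of parameters gives the IDSA itself a comparable rate.

**Proposition 4.1.** *Let $\{x_k\}$ be generated by the IDSA with any parameters allowed in Algorithm 1.*

*(i) If (A1)–(A5) hold and $Aq\ne0$, then $\sum_k\|x_k-q\|=\infty$.*

*(ii) For every integer $r\ge2$, there is a problem on $\mathbb R$, covered by Theorem 3.8(a), on which $\liminf_k k^{1/(r-1)}|x_k-q|>0$.*

*Proof.* (i) Since $\|y_k-q\|\le\|w_k-q\|\le\|x_k-q\|+\varepsilon_k$, we have
$$\mu\beta_k\|Ay_k\|=\|x_{k+1}-y_k\|\le\|x_{k+1}-q\|+\|x_k-q\|+\varepsilon_k.$$
Now use $Ay_k\to Aq\ne0$, $\varepsilon_k=o(\beta_k)$ and $\sum\beta_k=\infty$.

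(ii) Let $M=1$, $f(x,y)=(x-1)(y-x)$ and $T_1=I-\psi$, where $\psi(x)=(\min\{1,\max\{x,0\}\})^r/r$. Then $T_1$ is nonexpansive, $C=(-\infty,0]$ and $q=0$. The mapping $I-\alpha_k\psi$ is nonexpansive and $y_k\to0$. Hence, for large $k$,
$$x_{k+1}\ge x_k-\psi(x_k)-\varepsilon_k+\mu\beta_k(1-y_k)\ge x_k-\psi(x_k)+\mu\beta_k/2.$$
Since $\sum\beta_k=\infty$, the iterates eventually become positive and stay positive. For large $k$ we then have $x_{k+1}\ge x_k(1-x_k^{r-1}/r)$. Bernoulli's inequality gives $x_{k+1}^{1-r}\le x_k^{1-r}+2$ once $x_k^{r-1}\le\frac12$. Summation proves the claim. □

We now turn to arbitrary deterministic methods. Take $M=1$ and $f(x,y)=\langle x,y-x\rangle$, so that $A=I$. Let $\mathcal T$ be the class of nonexpansive mappings $T:H\to H$ with a fixed point for which $\|q\|\le2$ and (A7) holds with $(N,h,B)=(1,\frac14,1)$. With $x_1=0$ and $\mu=\rho=1$, Lemma 3.5 gives

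$$\|E(m,1,\tfrac14)-q\|\le6e^{-m/4}\quad\text{after }36m^2\text{ rounds, for every }T\in\mathcal T. \tag{4.1}$$

**Theorem 4.2.** *Let $H$ be infinite-dimensional and let $k\in\mathbb N$. Consider a deterministic method that evaluates $T$ at $k$ points and then returns $u\in H$. Each evaluation point, and $u$, may be an arbitrary function of the preceding answers. Then there is $T\in\mathcal T$, whose path is a polynomial on $(0,\frac14]$, for which*
$$\|u-q\|\ge(60k^2)^{-3\sqrt k}.$$

*Proof.* **Step 1: a family of mappings.** Put
$$m=\lfloor\sqrt k\rfloor,\qquad\eta=\frac1{20k^2},\qquad\vartheta=1-\frac1{4k}.$$
Let $W$ be a Euclidean space with orthonormal basis $b_0,\dots,b_m,e_1,\dots,e_k$, so that $\dim W\le3k$. Define $\gamma(s)=\eta\sum_{j=0}^ms^jb_j$.

On $W^{2k}$, let $S(w_1,\dots,w_{2k})=(0,w_1,\dots,w_{2k-1})$. Define an isometry $V:W\to W^{2k}$ by
$$Vz=c_0(z,\vartheta z,\dots,\vartheta^{2k-1}z),$$
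where $c_0\in(0,1]$ is a normalizing constant. Then

$$(I-\vartheta S)Vz=(c_0z,0,\dots,0). \tag{4.2}$$

Let $\mathcal B$ be another orthonormal basis of $W$, to be chosen in Step 2. For $r\ge0$, let $\Theta_r:W\to W$ replace each $\mathcal B$-coordinate $t$ by $\operatorname{sign}(t)\max\{|t|-r,0\}$. Then
$$\|\Theta_rz-\Theta_{r'}z'\|\le\|z-z'\|+\sqrt{3k}\,|r-r'|.$$
For $(a,w)\in X:=\mathbb R\oplus W^{2k}$, let $s$ be the point of $[0,\frac14]$ nearest to $1-a$, and let $D=\|w-V\gamma(s)\|$. Set

$$\widetilde T(a,w)=\Big(1-s^2,\ \vartheta Sw+(I-\vartheta S)V\gamma(s)+V\Theta_{\eta D}\big(s\gamma(s)\big)\Big). \tag{4.3}$$

We check that $\widetilde T$ is nonexpansive. On $[0,\frac14]$, both $\gamma(s)$ and $s\gamma(s)$ are $2\eta$-Lipschitz. For two points with difference $(\Delta a,\Delta w)$, we therefore have $|\Delta D|\le\|\Delta w\|+2\eta|\Delta a|$. Since $\eta\sqrt{3k}\le1/(8k)$, the second components in (4.3) differ in norm by at most
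$$\Big(1-\frac1{8k}\Big)\|\Delta w\|+5\eta|\Delta a|.$$
By convexity, the square of this number is at most
$$\|\Delta w\|^2+200k\eta^2|\Delta a|^2\le\|\Delta w\|^2+\tfrac12|\Delta a|^2.$$
The first components differ by at most $|\Delta a|/2$. Hence $\widetilde T$ is nonexpansive.

For $s\in[0,\frac14]$, put $\tilde p(s)=(1-s,V\gamma(s))$. At this point $D=0$, so $\widetilde T\tilde p(s)=(1+s)\tilde p(s)$.

Let $U:X\to H$ be any linear isometry, and set $T=U\widetilde TU^*$. Then $T$ is nonexpansive and fixes $U\tilde p(0)$. By (3.1), its path on $(0,\frac14]$ is $U\tilde p(s)$, and so $q=U\tilde p(0)$ by Lemma 3.4. We have $\|q\|\le1+\eta$. In powers of $4s$, the nonconstant coefficients of the path have total norm at most $\frac14+\frac\eta3$. Thus $T\in\mathcal T$ for every choice of $\mathcal B$ and $U$.

**Step 2: the choice of $\mathcal B$ and $U$.** We construct subspaces $\{0\}=W_0\subset W_1\subset\dots\subset W_k$ of $W$, each spanned by members of $\mathcal B$. Let $Z_i\subset W^{2k}$ consist of the vectors whose blocks after the $i$th vanish, and put
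$$Y_i=\mathbb R\oplus(Z_i+VW_i).$$
The last $k$ blocks of $Vz$ carry the fraction $\vartheta^{2k}/(1+\vartheta^{2k})\ge\frac13$ of its squared norm. Hence

$$\|w-Vz\|\ge\tfrac12\operatorname{dist}(z,W_i)\qquad\text{for }(a,w)\in Y_i,\ z\in W,\ i\le k. \tag{4.4}$$

Start with any isometry $U$ on $Y_0$. Suppose that $U$ is defined on $Y_{i-1}$ and the method chooses its $i$th point $v_i\in H$. We require every later extension of $U$ to map $Y_{i-1}^\perp$ into $\{v_1,\dots,v_i\}^\perp$. This is possible because $H$ is infinite-dimensional. Then $U^*v_i=(a,w)$ is already determined and lies in $Y_{i-1}$.

Let $s_i$ and $D_i$ be the values of $s$ and $D$ at this point, and put $d_i=\operatorname{dist}(\gamma(s_i),W_{i-1})$. By (4.4), $D_i\ge d_i/2$. Call $i$ *active* if $s_i>\eta/2$, and define
$$W_i=\begin{cases}W_{i-1}+\mathbb R\big(\gamma(s_i)+\tfrac12\eta d_ie_i\big),&i\text{ active},\\ W_{i-1},&\text{otherwise}.\end{cases}$$
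Extend the chosen part of $\mathcal B$ to an orthonormal basis of $W_i$. In both cases,
$$\operatorname{dist}(s_i\gamma(s_i),W_i)\le\eta d_i/2\le\eta D_i.$$
Therefore $\Theta_{\eta D_i}(s_i\gamma(s_i))$ lies in $W_i$ and does not depend on how $\mathcal B$ is completed.

By (4.2), $\vartheta S$ maps $Z_{i-1}+VW_{i-1}$ into $Z_i+VW_{i-1}$, and $(I-\vartheta S)V\gamma(s_i)\in Z_1$. Thus $\widetilde TU^*v_i$ is determined and lies in $Y_i$. Extend $U$ to $Y_i$ and give the answer $U\widetilde TU^*v_i$.

When the method returns $u$, complete $\mathcal B$, and extend $U$ so that $U(Y_k^\perp)$ is orthogonal to $v_1,\dots,v_k,u$. All the answers agree with the resulting $T$, and $U^*u\in Y_k$. By (4.4),

$$\|u-q\|\ge\|U^*u-\tilde p(0)\|\ge\tfrac12\operatorname{dist}(\gamma(0),W_k)=:\tfrac12\eta\omega. \tag{4.5}$$

**Step 3: a determinant estimate for $\omega$.** For a real polynomial $g(s)=\sum_{j=0}^mg_js^j$, put
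$$Q_i(g)=\sum_{j=0}^mg_j^2+\sum_{l\le i,\ l\text{ active}}\frac{4g(s_l)^2}{d_l^2}.$$
A vector $\sum_jg_jb_j+\sum_lz_le_l$ is orthogonal to $W_i$ exactly when $z_l=-2g(s_l)/d_l$ for all active $l\le i$. Its inner product with $\gamma(s)$ is $\eta g(s)$. Hence

$$\operatorname{dist}(\gamma(s),W_i)^2=\eta^2\max_{g\ne0}\frac{g(s)^2}{Q_i(g)}. \tag{4.6}$$

Applied inductively, this also shows that every $d_i$ is positive, so the forms $Q_i$ are well defined. Likewise, $\omega>0$.

Take determinants in the monomial basis. For active $i$, the matrix determinant lemma and (4.6) give $\det Q_i=(1+4/\eta^2)\det Q_{i-1}$. Since $\det Q_0=1$,

$$\det Q_k\le(3/\eta)^{2k}. \tag{4.7}$$

On the other hand, (4.6) gives $Q_k(g)\ge g(0)^2/\omega^2$. All active nodes exceed $\eta/3$. Thus, if $\deg g\le m-j$ and $g(0)=1$, then
$$Q_k(s^jg)\ge(\eta/3)^{2j}Q_k(g)\ge(\eta/3)^{2j}\omega^{-2}.$$
This is a lower bound for the squared $Q_k$-distance from $s^j$ to the span of $s^{j+1},\dots,s^m$. The Gram determinant $\det Q_k$ is the product of these squared distances over $j=0,\dots,m$. Hence
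$$\det Q_k\ge(\eta/3)^{m(m+1)}\omega^{-2(m+1)}.$$
Comparison with (4.7) yields
$$\omega\ge(\eta/3)^{m/2+k/(m+1)}\ge(\eta/3)^{3\sqrt k/2}.$$
By (4.5), $\|u-q\|\ge(\eta/3)^{1+3\sqrt k/2}\ge(60k^2)^{-3\sqrt k}$. □

**Remark 4.3.** Let $k(\epsilon)$ be the least number of evaluations with which a deterministic method guarantees accuracy $\epsilon$ on $\mathcal T$, with $H$ infinite-dimensional. By (4.1) and Theorem 4.2, there are absolute constants $c,K>0$ such that, for small $\epsilon$,
$$c\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^2\le k(\epsilon)\le K\log^2(1/\epsilon).$$
The mapping (4.3) is semialgebraic, but its dimension grows with $k$. The lower bound therefore concerns dimension-free guarantees and does not exclude linear convergence in a fixed dimension.

## 5. Conclusion

The EIDSA retains the strong convergence proved in [12] under (A1)–(A5). When the mappings are nonexpansive and the regularization path has a convergent Puiseux expansion, it converges at the rate $e^{-c\sqrt k}$ with a fixed number of stored vectors. This covers all semialgebraic problems in $\mathbb R^d$ with nonexpansive mappings that satisfy (A1)–(A5). On that class, the IDSA has no common polynomial rate. For deterministic dimension-free bounds, the exponent $1/2$ cannot be increased.

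For merely quasi-nonexpansive mappings we have proved no rate, because $G_s$ need not be a contraction. It remains open whether a comparable acceleration is possible for semialgebraic mappings of that kind, and whether the gap in Remark 4.3 can be closed.

## References

[1] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, 3:1251–1277, 2021.

[2] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123–145, 1994.

[3] J. Bolte, S. Gaubert, and G. Vigeral. Definable zero-sum stochastic games. *Mathematics of Operations Research*, 40:171–191, 2015.

[4] J. M. Borwein, G. Li, and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM Journal on Optimization*, 27:1–33, 2017.

[5] R. I. Boţ, E. Chenchene, and D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181, 2026.

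[6] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Archive for Rational Mechanics and Analysis*, 24:82–90, 1967.

[7] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15:189–193, 1986.

[8] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[9] P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, and M. Staudigl. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510, 2026.

[10] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York, 1968.

[11] A. Gibali, S. Reich, and R. Zalas. Outer approximation methods for solving variational inequalities in Hilbert space. *Optimization*, 66:417–437, 2017.

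[12] M. Khonchaliew, N. Nimana, and N. Petrot. Inertial dynamic subgradient algorithm for solving equilibrium problems over common fixed point sets. *Optimization Eruditorum*, 2(2):132–145, 2025.

[13] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, Bures-sur-Yvette, 1965.

[14] A. P. Morgan, A. J. Sommese, and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numerische Mathematik*, 63:391–409, 1992.

[15] A. Moudafi. Viscosity approximation methods for fixed-points problems. *Journal of Mathematical Analysis and Applications*, 241:46–55, 2000.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

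[18] K. Yu. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. *Mathematical Notes*, 19:17–23, 1976.

[19] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[20] P. Promsinchai and N. Nimana. A subgradient-type extrapolation cyclic method for solving an equilibrium problem over the common fixed-point sets. *Symmetry*, 14(5):Article ID 992, 2022.

[21] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27:640–660, 2017.

[22] I. Yamada and N. Ogura. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numerical Functional Analysis and Optimization*, 25:619–655, 2004.

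[23] Fast diagonal methods for hierarchical variational inequalities. Preprint, arXiv:2612.45819.
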